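# Parameter Privacy in Closed Loop: The Exact Leakage Rate of Unstable Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much a data provider must reveal about a secret parameter when its shared data drive the feedback that stabilizes it. We work in the model of Yu, Zhou and Yang, with a single-input linear Gaussian plant, a noisy linear environment, and a mean-square distortion budget. For an open-loop stable plant, any positive budget keeps the mutual information (MI) bounded in the horizon $T$. When the unstable poles have a bounded prior density, no fixed budget does. We prove that the least leakage over all causal policies is $\kappa\log T+o(\log T)$, and we determine $\kappa$. Each unstable pole $p$ contributes $1/(2n)$ for an integer $n$, at a multiplicative cost of $|p|^{2(n-1)}$. For a finite parameter set with one unstable pole per value, the entropy that can stay hidden grows at most doubly logarithmically in the budget. For scalar plants, we also determine the limiting leakage under budgets $T^\alpha$. The exponent at which it vanishes is a harmonic measure.

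*Key words:* parameter privacy; mutual information; feedback; unstable poles; harmonic measure.

## 1 Introduction

An operator that reports its state to another agent may also disclose the parameters of its dynamics, and may distort the reports to prevent this. Yu, Zhou and Yang [1,2] observed that the recipient acts on the reports, so the distortion returns to the operator as an input. They formulated the resulting privacy problem as a belief Markov decision process and approximated it with particles. Their objective accounts for the effect of this loop on control performance. We ask whether the loop also limits how much privacy is possible.

Without a loop, a parameter can be protected indefinitely. Bassi et al. [3] treat independent samples. Nekouei et al. [4] draw a pseudo parameter once and imitate its statistics, which bounds the leakage uniformly in the horizon; their Gauss–Markov models are stable. Other work designs filters or controllers through Fisher information [5,7] or dynamic programming [6]. Encodings for networked control [8,9] conceal a plant model, but the designer can then also transform the input or the controller. To our knowledge, no earlier result gives a leakage bound that grows with the horizon and holds for every data-sharing policy.

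Such a bound arises from instability. The adversary in [1] observes the external input, and can therefore recover the noise in that input. If the state is to stay bounded, the response of the input to this noise must vanish at every unstable pole. The provider cannot remove these zeros. It can add others, and each one costs distortion.

*Statement of Contribution.* We obtain three results. First, we find the exact coefficient of $\log T$ in the least leakage, for any state dimension and any number of simple unstable poles (Theorem 3). The converse covers nonlinear, randomized and history-dependent policies. Second, we prove a sharp bound on the entropy that can stay hidden when the parameter set is finite (Theorem 4). Third, for scalar plants we characterize the leakage under polynomially growing budgets, including the threshold for vanishing leakage (Theorem 5 and Corollary 6).

Several ingredients come from other settings. Correlating reports with known input noise is the idea of dynamic watermarking [10]. The price $\prod|p_j|^2$ of zeros at unstable poles is familiar from stabilization over noisy channels [11]. Unstable poles are known to remain accurately estimable from truthful data as the model order grows [12]. Our decoy policy starts from the pseudo parameter of [4], and Section 4 uses the classical link between Blaschke products and Green potentials [14].

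## 2 Problem Statement

We use the following instance of the model in [1]. The provider has state $X_t\in\mathbb R^d$ and secret $\Theta\in\mathcal S_\Theta\subset\mathbb R^q$. It releases $Y_t\in\mathbb R^d$ and receives the external input $W_t\in\mathbb R$. All signals are zero at $t=0$, and for $t\ge1$,

$$
X_t=A_\Theta X_{t-1}+B_\Theta W_{t-1}+Z_t,\qquad
W_t=aW_{t-1}+k^\top Y_{t-1}+\xi_t. \tag{1}
$$

Here $k\neq0$. Given $\Theta$, the noises $Z_t\sim\mathcal N(0,\Sigma_\Theta)$ and $\xi_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are mutually independent.

A policy computes $Y_t$ from $\Theta$, $X_{1:t}$, $W_{1:t}$ and an independent private seed. This yields the same joint laws as the history-dependent kernels of [1]. Both parties know the model and the prior. The adversary also knows the policy, and observes $O_T=(Y_{1:T},W_{1:T})$. The least leakage is

$$
L_T(D)=\inf_\pi\big\{I^\pi(\Theta;O_T):\ \mathbb E^\pi\|X_t-Y_t\|^2\le D,\ t=1,\dots,T\big\}. \tag{2}
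$$

We omit the system cost of [1]. Our lower bounds hold for every feasible policy, and hence under any such cost.

**Assumption 1 (Truthful data stabilize the loop).** The set $\mathcal S_\Theta$ is compact, and $A_\theta$, $B_\theta$ and $\Sigma_\theta\succ0$ are continuous on it. For every $\theta$, the matrix
$$M_\theta=\begin{pmatrix}A_\theta&B_\theta\\ k^\top&a\end{pmatrix}$$
has spectral radius less than one.

**Assumption 2 (Unstable poles).** No $A_\theta$ has an eigenvalue of modulus one. The eigenvalues of larger modulus are simple and are given by continuous functions $p_1(\theta),\dots,p_m(\theta)$. Each function is either real or the conjugate of a fixed other one.

We call the poles *diffuse* if their $m$ real coordinates have a bounded joint density. The coordinates are the real poles, together with the real and imaginary parts of one pole from each conjugate pair.

The budget enters through the ratio

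$$\gamma=\|k\|^2D/\sigma^2 .$$

Dividing all signals by $\sigma$ preserves $\gamma$, so we set $\sigma=1$.

We identify a sequence $V$ with the series $V(\zeta)=\sum_{t\ge1}V_t\zeta^t$. The open unit disc is $\mathbb D$, and $\|\cdot\|_2$ is the norm of the Hardy space $\mathcal H^2$. We write $\lambda_j=1/p_j$ and denote the last row of $(I-\zeta M_\theta)^{-1}$ by $(Q_\theta(\zeta),S_\theta(\zeta))$. By Cramer's rule,

$$
S_\theta(\zeta)=\frac{\det(I-\zeta A_\theta)}{\det(I-\zeta M_\theta)}. \tag{3}
$$

Thus $S_\theta(0)=1$, and the zeros of $S_\theta$ in $\overline{\mathbb D}$ are the simple zeros $\lambda_j(\theta)$. Logarithms are natural. Constants $C$ depend only on the model and on any indicated subscripts.

## 3 Leakage under a Fixed Distortion Budget

This section gives an attack that works against every policy and a policy that matches it.

### 3.1 A correlation attack

By (1), the adversary can compute $\xi_{1:T}$. For a sequence $V$, define

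$$
c_j(V)=\frac1T\sum_{t=j+1}^TV_t\,\xi_{t-j},\qquad
\langle V\rangle(\zeta)=\sum_{j=0}^{T-1}c_j(V)\zeta^j .
$$

Let $u_t=k^\top(Y_t-X_t)$, and put

$$P_T=\langle W\rangle,\qquad R_T=1+\zeta\langle u\rangle .$$

The polynomial $P_T$ is a function of $O_T$. Lemma 1 shows that it nearly has $S_\Theta$ as a factor (see Appendix A.1 for proof).

**Lemma 1 (Approximate Factorization).** *For every $r<1$, every $T$ and $D$, and every feasible policy,*

$$
\mathbb E\sup_{|\zeta|\le r}|P_T-S_\Theta R_T|\le C_r\sqrt{\frac{1+D}{T}},\qquad
\mathbb E\sup_{|\zeta|\le r}\big(|P_T|+|R_T|\big)\le C_r\sqrt{1+D}.
$$

The provider can add zeros through the factor $R_T$. If $R\in\mathcal H^2$ satisfies $R(0)=1$ and vanishes at $z_1,\dots,z_n\in\mathbb D$, counted with multiplicity, then

$$
\prod_i|z_i|^{-2}\le\|R\|_2^2. \tag{4}
$$

Indeed, dividing $R$ by the Blaschke product with these zeros preserves the norm, and the quotient has modulus $\prod_i|z_i|^{-1}$ at the origin. Equality holds for

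$$
R(\zeta)=\prod_i\frac{1-\zeta/z_i}{1-\bar z_i\zeta}, \tag{5}
$$

which has constant modulus on the unit circle.

### 3.2 A decoy policy

The provider can imitate a nearby plant $\theta_0$ while inserting a chosen factor $R$. The difficulty is that an input tuned to $\theta_0$ must also stabilize the true plant. Lemma 2 bounds the statistical cost of the required correction (see Appendix A.2 for the construction).

**Lemma 2 (Decoy Policy).** *For every $\varepsilon\in(0,1)$ and $K<\infty$, there is $\delta>0$ with the following property. Fix $T$, $\theta_0\in\mathcal S_\Theta$, and a real rational function $R$ with $R(0)=1$ and $|R|\le K$ on $\overline{\mathbb D}$. There is a law $\mathbb P_0$ such that a provider with any parameter $\theta$ satisfying $\|\theta-\theta_0\|\le\delta$ can achieve*

$$
\big(\mathbb E_\theta\|X_t-Y_t\|^2\big)^{1/2}\le\frac{\sqrt{\|R\|_2^2-1}}{\|k\|}+C\sqrt\varepsilon,\qquad t\le T, \tag{6}
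$$

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le C\varepsilon+CT\sum_{j=1}^m\big|(S_{\theta_0}R)(\lambda_j(\theta))\big|^2, \tag{7}
$$

*where $\mathbb P_\theta$ is the law of $O_T$.*

We convert such bounds into MI bounds as follows. Suppose the provider first draws a finite-valued label $U$, and the reference law depends only on $U$. The chain rule and the variational characterization of MI give

$$
I(\Theta;O_T)\le I(\Theta;U)+\mathbb E\,\mathrm{KL}(\mathbb P_{\Theta,U}\|\mathbb P_{0,U}). \tag{8}
$$

### 3.3 The exact growth rate

An *allocation* is a random vector $(n_1,\dots,n_m)$ of positive integers, jointly distributed with $\Theta$, that assigns equal integers to conjugate poles. Define

$$
\kappa(\gamma)=\inf\Big\{\mathbb E\sum_{j=1}^m\frac1{2n_j}\ :\ \mathbb E\prod_{j=1}^m|p_j(\Theta)|^{2(n_j-1)}\le1+\gamma\Big\}, \tag{9}
$$

where the infimum is over allocations.

**Theorem 3 (Exact Leakage Rate).** *Let Assumptions 1 and 2 hold, and let $D>0$.*

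*(i) If $m=0$, then $\sup_TL_T(D)<\infty$.*

*(ii) If $m\ge1$ and the poles are diffuse, then*

$$\lim_{T\to\infty}\frac{L_T(D)}{\log T}=\kappa(\gamma)>0 .$$

**Proof sketch for Theorem 3.** By Lemma 1, $P_T(\lambda_j)$ is of order $T^{-1/2}$. If a limit of $P_T$ has a zero of order $n_j$ at $\lambda_j$, then some zero of $P_T$ lies within about $T^{-1/(2n_j)}$ of $\lambda_j$. Inequality (4) forces these orders to satisfy the constraint in (9). Conversely, take $R$ as in (5), with a zero of order $n_j-1$ at $\lambda_j(\theta_0)$. Then (7) stays bounded on a cell whose width in the $j$th pole is $T^{-1/(2n_j)}$. Counting cells gives the matching bound. Appendix A.3 contains the full proof.

For comparison, truthful observations of a regular $q$-parameter model typically leak $\frac q2\log T$ [13]. Under any positive budget, only the unstable poles contribute to the leading term. Stable poles, input gains and noise covariances contribute nothing to it.

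**Remark 1 (Large budgets).** Put $h_j=\log|p_j(\Theta)|$. As $\gamma\to\infty$,

$$\kappa(\gamma)\sim\frac{\mathbb E\big(\sum_j\sqrt{h_j}\big)^2}{\log\gamma}.$$

For the lower bound, Markov's inequality gives $\sum_jn_jh_j\le(\frac12+o(1))\log\gamma$ with probability tending to one, and Cauchy–Schwarz applies. For the upper bound, take $n_j=1+\lfloor\log\gamma/(2\sqrt{h_j}\sum_i\sqrt{h_i})\rfloor$. Halving the leakage rate therefore requires roughly squaring $\gamma$.

**Remark 2 (Role of the environment's noise).** If $\xi\equiv0$, the proof of Lemma 2 gives (7) without its second term. The proof of Theorem 3(i) then bounds the leakage even for unstable plants. Unbounded leakage thus requires both instability and noise in the external input.

### 3.4 Finite parameter sets

The particle analysis in [1] takes $\Theta$ to be finite-valued. The leakage is then bounded, and the relevant quantity is the entropy that remains hidden. See Appendix A.4 for proof.

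**Theorem 4 (Limit on Hidden Entropy).** *Let Assumptions 1 and 2 hold with $m=1$, and fix $D>0$.*

*(i) Suppose $\Theta$ takes finitely many values, whose poles are distinct and have modulus at least $p>1$. Every sequence of feasible policies satisfies*

$$\limsup_{T\to\infty}H(\Theta\mid O_T)\le\log\Big(1+\frac{\log(1+\gamma)}{2\log p}\Big).$$

*(ii) Fix $\theta_*\in\mathcal S_\Theta$, $\varepsilon>0$, and an integer $n\ge1$ with $|p_1(\theta_*)|^{2(n-1)}<1+\gamma$. Suppose $\Theta$ is uniform on a finite set that lies sufficiently close to $\theta_*$ and whose size is a multiple of $n$. Then, for every $T$, some feasible policy has $H(\Theta\mid O_T)\ge\log n-\varepsilon$.*

The bound in (i) does not depend on the number of candidates. Part (ii) shows that it is sharp at every integer value of the argument of the outer logarithm.

## 4 Leakage under a Growing Distortion Budget

We next determine how the budget must grow for the leakage to stay at a prescribed level. In this section the plant is scalar:

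$$
X_t=\Theta X_{t-1}+W_{t-1}+Z_t,\qquad Z_t\sim\mathcal N(0,s^2),\qquad\Theta\in[p_-,p_+], \tag{10}
$$

where $s>0$ is known and $1<p_-<p_+$. Assumption 1 remains in force.

Let $J=[1/p_+,1/p_-]$, and let $\mathcal F$ be the family of nonempty finite unions of nondegenerate closed subintervals of $J$. The *harmonic measure* $\omega(F)$ is the probability that planar Brownian motion started at $0$ reaches $F$ before the unit circle. Define

$$
\ell(\alpha)=\inf\big\{I(\Theta;F):\ 1/\Theta\in F\ \text{and}\ \omega(F)<\alpha\ \text{a.s.}\big\}, \tag{11}
$$

where $F$ ranges over random sets taking finitely many values in $\mathcal F$. This expression has the form of Körner's graph entropy [15]. It is nonincreasing in $\alpha$. It is finite for $\alpha>0$, because short intervals have small harmonic measure.

**Theorem 5 (Leakage under Polynomial Budgets).** *For the plant (10), any prior, and $0<\alpha<1$,*

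$$\ell(\alpha+)\le\liminf_{T\to\infty}L_T(T^\alpha)\le\limsup_{T\to\infty}L_T(T^\alpha)\le\ell(\alpha).$$

*In particular, $L_T(T^\alpha)\to\ell(\alpha)$ for all but countably many $\alpha$.*

**Corollary 6 (Threshold for Vanishing Leakage).** *Suppose $\Theta$ has an almost everywhere positive density on $[p_-,p_+]$. Then $L_T(T^\alpha)\to0$ if $\alpha>\omega(J)$, and $\liminf_TL_T(T^\alpha)>0$ if $\alpha<\omega(J)$.*

Both proofs are in Appendix B. The set $F$ represents the reciprocal poles that the adversary cannot rule out, because $P_T$ is below its noise level there.

## 5 Example

Take (10) with $\Theta\in[1.2,1.5]$, $a=-1.35$ and $k=-1.35^2$. The trace and determinant of $M_\theta$ are $\theta-1.35$ and $-1.35(\theta-1.35)$. Their absolute values sum to less than one, so Assumption 1 holds.

**Fixed budget.** Let $\kappa_p$ be the convex polygon through the points $\big(p^{2(n-1)}-1,\ 1/(2n)\big)$, $n\ge1$. By (9), a prior supported in $[p',p'']$ has $\kappa_{p'}\le\kappa\le\kappa_{p''}$. As a diffuse prior concentrates at $1.35$, the rate therefore approaches the polygon with the following vertices.

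| $\gamma$ | 0 | 0.82 | 2.32 | 5.05 | 10.03 |
|---|---|---|---|---|---|
| $\kappa$ | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 |

**Growing budget.** For the uniform prior on $[1.2,1.5]$, the critical exponent in Corollary 6 is $\omega([2/3,5/6])\approx0.12$.

The car-following model in the experiments of [1] is open-loop stable near its equilibrium. Our lower bounds are therefore consistent with the privacy observed there.

## 6 Conclusion

A provider that relies on a noisy recipient for stabilization must disclose its unstable poles, and (9) gives the slowest possible rate of disclosure. Our results assume one input, squared-error distortion, and no poles on the unit circle. The upper bounds also assume that the provider knows the recipient's feedback law. Multiple inputs, marginally stable modes, and a vector version of Theorem 5 remain open.

## Appendix A. Proofs in Section 3

### A.1 Proof for Lemma 1

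The vector $V_t=(X_t,W_t)$ satisfies

$$V_t=M_\Theta V_{t-1}+(Z_t,\ \xi_t+u_{t-1}).$$

By Assumption 1 and compactness, $\|M_\theta^n\|$ decays geometrically, uniformly in $\theta$. Minkowski's inequality gives $\mathbb E\|V_t\|^2+\mathbb Eu_t^2\le C(1+D)$. By Cauchy–Schwarz, every coefficient of $P_T$ and $R_T$ has $L^1$ norm at most $C\sqrt{1+D}$. Summing against $r^j$ proves the second bound.

Let $V^-_t=V_{t-1}$. For $1\le j\le T$,

$$c_j(V^-)=c_{j-1}(V)-V_T\,\xi_{T-j+1}/T .$$

The coefficient $c_0(V^-)$ is an average of martingale differences, so its $L^2$ norm is at most $C\sqrt{(1+D)/T}$. The same two statements hold for $u$. By orthogonality, $c_j(Z)$ and $c_j(\xi)-\mathbf 1_{\{j=0\}}$ have $L^2$ norm at most $C/\sqrt T$.

Applying $\langle\cdot\rangle$ to the recursion, we conclude that every coefficient of

$$(I-\zeta M_\Theta)\langle V\rangle-(0,R_T)$$

has $L^1$ norm at most $C\sqrt{(1+D)/T}$. Summing against $r^j$ and multiplying by the uniformly bounded row $(Q_\Theta,S_\Theta)$ proves the first bound. ∎

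### A.2 Proof for Lemma 2

A subscript $0$ refers to $\theta_0$, while $A,B,\Sigma,\lambda_j$ refer to $\theta$. Here $o(1)$ is taken as $\delta\to0$ with $K$ fixed, uniformly in $\theta_0$, $R$ and $T$.

*Virtual plant.* Write $R=\sum_iR_i\zeta^i$. For a sequence $\tilde Z$ specified below, the provider computes

$$
\tilde X_t=A_0\tilde X_{t-1}+B_0W_{t-1}+\tilde Z_t,\qquad
Y_t=\tilde X_t+\frac{k}{\|k\|^2}\sum_{i=0}^{t-1}R_{i+1}\xi_{t-i},
$$

with $\tilde X_0=0$. Substitution in (1) gives

$$
(\tilde X,W)=(I-\zeta M_0)^{-1}(\tilde Z,R\xi),\qquad W=Q_0\tilde Z+S_0R\,\xi. \tag{A.1}
$$

Thus $O_T$ is a function of $(\xi,\tilde Z)$ that does not involve $\theta$. Let $\mathbb P_0$ be its law when $\tilde Z$ is i.i.d. $\mathcal N(0,\Sigma_0+\varepsilon I)$ and independent of $\xi$.

*Choice of $\tilde Z$.* Let the row $v_j$ be a left eigenvector of $A$ for $p_j$. Multiply the first block row of $(I-\lambda_jM_\theta)(I-\lambda_jM_\theta)^{-1}=I$ by $v_j$. This gives

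$$
\lambda_j(v_jB)\,Q_\theta(\lambda_j)+v_j=0. \tag{A.2}
$$

Hence the matrix $\mathbf Q_\theta$ with rows $Q_\theta(\lambda_j)$ has rank $m$. By continuity and compactness, its least singular value is bounded away from zero.

The matrix $\mathbf Q$ with rows $Q_0(\lambda_j)$ equals $\mathbf Q_\theta+o(1)$. For small $\delta$, its pseudoinverse $\mathbf Q^+$ is therefore a right inverse of norm at most $C$. Set

$$
\Psi=I+\mathbf Q^+(\mathbf Q_\theta-\mathbf Q),\qquad
\Delta=-\mathbf Q^+\big((S_0R)(\lambda_j)\big)_{j\le m}.
$$

Then $\Psi=I+o(1)$ and $\Delta=o(1)$. For small $\delta$, the matrix $\Sigma_N=\Sigma_0+\varepsilon I-\Psi\Sigma\Psi^\top$ lies between $0$ and $2\varepsilon I$.

Before time $1$, the provider draws $N_2,\dots,N_T$ independently from $\mathcal N(0,\Sigma_N)$ and sets

$$
N_1=-\mathbf Q^+\Big(Q_0(\lambda_j)\sum_{t=2}^T\lambda_j^{t-1}N_t\Big)_{j\le m}.
$$

The polynomial $N(\zeta)$ then satisfies $Q_0(\lambda_j)N(\lambda_j)=0$ for all $j$, and $\mathbb E\|N_1\|^2\le C\varepsilon$. The quantities $\Psi$, $\Delta$ and $N_1$ are real, because their defining linear systems are invariant under conjugation and have unique minimum-norm solutions. If $m=0$, take $\Psi=I$, $\Delta=0$ and $N_1=0$.

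Finally, put

$$\tilde Z_t=\Psi Z_t+\Delta\xi_t+N_t .$$

The provider knows $Z_t$ and $\xi_t$ at time $t$, so this policy is causal.

*Divergence.* By data processing, it suffices to bound the divergence of $(\xi,\tilde Z)$ from its reference law. We use the chain rule, with $\tilde Z_1$ last.

Given $\xi$, the vectors $\tilde Z_2,\dots,\tilde Z_T$ are independent with laws $\mathcal N(\Delta\xi_t,\Sigma_0+\varepsilon I)$. They contribute at most $CT\|\Delta\|^2$. Given $(\xi,Z_{2:T},N)$, the vector $\tilde Z_1$ has law $\mathcal N(\Delta\xi_1+N_1,\Psi\Sigma\Psi^\top)$. By convexity of the divergence, it contributes at most $C(\|\Delta\|^2+\varepsilon)$. This proves (7).

*Distortion.* We have

$$
X=(I-\zeta A)^{-1}(\zeta BW+Z),\qquad W=(S_0R+Q_0\Delta)\xi+Q_0\Psi Z+Q_0N .
$$

In $\overline{\mathbb D}$, the matrix $(I-\zeta A)^{-1}$ has only the simple poles $\lambda_j$, and the rows of the residue at $\lambda_j$ are multiples of $v_j$. At $\zeta=\lambda_j$, our choices and (A.2) give

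$$
S_0R+Q_0\Delta=0,\qquad v_j(\zeta BQ_0\Psi+I)=0,\qquad Q_0N=0 .
$$

All these poles therefore cancel. Together with (A.1), this shows that

$$X-\tilde X=\Phi_1\xi+\Phi_2Z+\Phi_3N,$$

where the $\Phi_i$ are rational, and $\Phi_1$, $\Phi_2$ and the product $\Phi_3N$ are analytic on $\overline{\mathbb D}$.

The matrix $(I-\zeta A)^{-1}$ is uniformly bounded on the unit circle, and

$$
(I-\zeta A)(X-\tilde X)=\zeta(A-A_0)\tilde X+\zeta(B-B_0)W+(I-\Psi)Z-\Delta\xi-N .
$$

Hence $\Phi_1,\Phi_2=o(1)$ and $\|\Phi_3\|\le C$ on the circle. By Parseval's identity, the first two terms have variance $o(1)$ at every time.

Since $\Phi_3N$ is analytic on $\overline{\mathbb D}$, its $t$th Taylor coefficient equals its Fourier coefficient $\sum_{i=1}^T\hat\Phi_3(t-i)N_i$. Treating $i=1$ separately and using independence for $i\ge2$, we find that this sum has second moment at most $C\varepsilon$.

Thus $\mathbb E_\theta\|X_t-\tilde X_t\|^2\le C\varepsilon$ for small $\delta$. Also $\mathbb E\|Y_t-\tilde X_t\|^2\le(\|R\|_2^2-1)/\|k\|^2$. The triangle inequality gives (6). ∎

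### A.3 Proof for Theorem 3

We first describe the limits of the attack polynomial.

**Lemma 7 (Subsequential Limits).** *Fix $D$ and a sequence of feasible policies with $T\to\infty$. Along a subsequence, there are copies $(\Theta_T,P_T,R_T)$ of $(\Theta,P_T,R_T)$ on one probability space that converge almost surely to $(\Theta,S_\Theta R,R)$, with the functions converging locally uniformly in $\mathbb D$. The limit $R$ has real coefficients, $R(0)=1$, and $\mathbb E\|R\|_2^2\le1+\gamma$.*

*Proof.* The second bound of Lemma 1 and Montel's theorem give tightness. The theorems of Prokhorov and Skorokhod give the convergent copies, and the first bound of Lemma 1 identifies the limit of $P_T$.

Fix $n$, and set $\xi_t=0$ for $t\le0$. The Gram matrix $G_T$ of the vectors $T^{-1/2}(\xi_{t-j})_{t=1}^T$, $0\le j<n$, tends to $I$ in probability. Pathwise,

$$\|G_T\|^{-1}\sum_{j<n}c_j(u)^2\le\frac1T\sum_{t=1}^Tu_t^2 .$$

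The right side has expectation at most $\gamma$. By Slutsky's theorem and Fatou's lemma, the squared coefficients of $\zeta,\dots,\zeta^n$ in $R$ have expected sum at most $\gamma$. Let $n\to\infty$. ∎

**Lower bound in (ii).** Choose horizons and policies along which the normalized leakage tends to $\liminf L_T(D)/\log T$, and apply Lemma 7. Let $n_j-1$ be the order of vanishing of $R$ at $\lambda_j(\Theta)$. By (4), $(n_j)$ is feasible in (9). By (3), $S_\Theta R$ vanishes to order exactly $n_j$ at $\lambda_j(\Theta)$.

Fix $r<1$ larger than every $|\lambda_j(\theta)|$. Let $\mathcal Z_T$ consist of $0$ and the zeros of $P_T$ in $|\zeta|\le r$. Since $P_T(0)$ is a nonconstant quadratic in $\xi_T$, it is almost surely nonzero, so $|\mathcal Z_T|\le T$. By Hurwitz's theorem, $|\mathcal Z_T|$ is almost surely bounded along the subsequence. Bounded convergence gives

$$
\mathbb E\log|\mathcal Z_T|=o(\log T). \tag{A.3}
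$$

Put
$$d_j=\max\{\operatorname{dist}(\lambda_j(\Theta_T),\mathcal Z_T),\,1/T\}\le1.$$
Again by Hurwitz's theorem, exactly $n_j$ zeros of $P_T$ tend to $\lambda_j(\Theta)$. After these zeros are divided out, $P_T$ converges near that point to a function without zeros. Hence, for a random $c>0$ and all large $T$,

$$|P_T(\lambda_j(\Theta_T))|\ge c\,\operatorname{dist}(\lambda_j(\Theta_T),\mathcal Z_T)^{n_j}.$$

By Lemma 1, the left side has expectation $O(T^{-1/2})$. So for every $\varepsilon>0$, with probability tending to one, $\log(1/d_j)\ge(\frac1{2n_j}-\varepsilon)\log T$. Since $\log(1/d_j)\ge0$,

$$
\liminf\frac{\mathbb E\log(1/d_j)}{\log T}\ge\mathbb E\frac1{2n_j}. \tag{A.4}
$$

Both (A.3) and (A.4) concern only the laws of $(\Theta,P_T)$, so we return to the original probability space. Let $U$ record, for each $j$, a point of $\mathcal Z_T$ nearest to $\lambda_j$ and the integer $\lfloor\log(1/d_j)\rfloor$. Given $O_T$, it takes at most $(|\mathcal Z_T|(1+\log T))^m$ values.

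Given $(O_T,U)$, each $\lambda_j$ lies in a known disc of radius at most $ed_j$. Conjugate poles have equal $d_j$, because $P_T$ is real. Since the poles are diffuse, the posterior is concentrated on a set of prior probability at most $C\prod_jd_j$. Its divergence from the prior is at least the negative logarithm of that probability. Therefore

$$
\begin{aligned}
I(\Theta;O_T)&\ge I(\Theta;O_T,U)-H(U\mid O_T)\\
&\ge\sum_j\mathbb E\log\frac1{d_j}-m\,\mathbb E\log|\mathcal Z_T|-m\log(1+\log T)-C .
\end{aligned}
$$

With (A.3) and (A.4), this proves $\liminf L_T(D)/\log T\ge\kappa(\gamma)$.

The constraint in (9) bounds $\mathbb En_1$ uniformly over feasible allocations. Since $\mathbb E(1/n_1)\ge1/\mathbb En_1$, we have $\kappa(\gamma)>0$.

**Upper bound in (ii).** Fix $0<\gamma'<\gamma$ and an allocation feasible for $\gamma'$. Truncating its entries at $\bar n$ preserves feasibility and increases the objective by at most $m/(2\bar n)$. We may therefore assume that it is bounded.

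For each value $n$ of the allocation and each $\theta_0$, let $R$ be the function (5) with a zero of order $n_j-1$ at each $\lambda_j(\theta_0)$. These functions are real and share a bound $K$. They satisfy

$$
\|R\|_2^2=\prod_j|p_j(\theta_0)|^{2(n_j-1)},\qquad
|(S_{\theta_0}R)(\zeta)|\le C_{\bar n}|\zeta-\lambda_j(\theta_0)|^{n_j}\quad\text{on }\overline{\mathbb D}.
$$

Choose $\varepsilon$ small, and then $\delta$ small enough for Lemma 2. For each $n$, partition $\mathcal S_\Theta$ into at most $C_\delta\prod_jT^{1/(2n_j)}$ Borel cells of diameter at most $\delta$, on each of which $\lambda_j$ varies by at most $T^{-1/(2n_j)}$. Fix a point $\theta_0$ in each cell.

The provider draws $n$ given $\Theta$, finds its cell, and applies Lemma 2. Uniform continuity of the poles gives $\mathbb E\|R\|_2^2\le1+\gamma'+o(1)$ as $\delta\to0$. By (6) and Minkowski's inequality, the policy is feasible for small $\varepsilon$ and $\delta$, uniformly in $T$.

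The divergence (7) is bounded in $T$. Applying (8) with $U=(n,\text{cell})$ gives

$$L_T(D)\le H(U)+O(1)\le\mathbb E\sum_j\frac{\log T}{2n_j}+O(1).$$

Hence $\limsup L_T(D)/\log T\le\kappa(\gamma')$. Mixing allocations shows that $\kappa$ is convex. It is finite on $[0,\infty)$, and so continuous at $\gamma>0$. Let $\gamma'\uparrow\gamma$.

**Part (i).** Use the same policy with $R=1$ and a fixed partition into cells of diameter at most $\delta$. Both terms in (8) are bounded in $T$. ∎

### A.4 Proof for Theorem 4

(i) Let $\mathcal L_T$ be the set of candidates $\theta$ with $|P_T(\lambda_1(\theta))|\le T^{-1/4}$. By Lemma 1, $\Pr(\Theta\notin\mathcal L_T)\to0$. Fano's inequality for lists gives

$$H(\Theta\mid O_T)\le\mathbb E\log\max\{1,|\mathcal L_T|\}+o(1).$$

Apply Lemma 7 along a sequence attaining the upper limit. Let $n\ge1$ be the number of candidates $\theta$ for which $S_\Theta R$ vanishes at $\lambda_1(\theta)$. Then $\limsup|\mathcal L_T|\le n$ almost surely.

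The function $S_\Theta$ has only one zero in $\mathbb D$, so $R$ has at least $n-1$ zeros of modulus at most $1/p$. By (4), $\mathbb E\,p^{2(n-1)}\le1+\gamma$. The lists have bounded size, so the reverse Fatou lemma and two applications of Jensen's inequality give

$$\limsup H(\Theta\mid O_T)\le\log\mathbb En\le\log\Big(1+\frac{\log(1+\gamma)}{2\log p}\Big).$$

(ii) Split the candidates into groups of size $n$, and let $U$ be the group of $\Theta$. In each group, choose a member $\theta_0$, and let $R$ be the function (5) with zeros at the reciprocal poles of the other $n-1$ members.

The sum in (7) vanishes for every member of the group. As the candidates approach $\theta_*$, the value $\|R\|_2^2$ tends to $|p_1(\theta_*)|^{2(n-1)}<1+\gamma$. Lemma 2, applied with a sufficiently small tolerance, gives a feasible policy with divergence at most $\varepsilon$. By (8),

$$I(\Theta;O_T)\le H(U)+\varepsilon=H(\Theta)-\log n+\varepsilon .\qquad∎$$

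## Appendix B. Proofs in Section 4

Throughout this appendix, $\lambda=1/\Theta$. We use two classical facts about a set $F\in\mathcal F$.

* **Two-constants theorem** [16]. Let $\max J<r<1$, and define $\omega_r(F)$ like $\omega(F)$, using the circle of radius $r$. If a polynomial $P$ satisfies $|P|\le c_1$ on $F$ and $|P|\le c_2$ on $|\zeta|\le r$, then $|P(0)|\le c_1^{\omega_r(F)}c_2^{1-\omega_r(F)}$.
* **Green equilibrium measure** [17]. Let $g(\zeta,w)=\log|(1-w\zeta)/(\zeta-w)|$ for $w\in F$. There is a finite positive measure $\nu$ on $F$ whose potential $\int g(\zeta,w)\,\nu(dw)$ equals $1$ for $\zeta\in F$ and equals $\omega(F)$ at $\zeta=0$.

### B.1 Proof for the lower bound in Theorem 5

Fix $\varepsilon>0$. The strong Markov property and the exit probabilities of an annulus give

$$\omega(F)\le\omega_r(F)+\frac{\log r}{\log\max J}.$$

Choose $r$ so that the last term is less than $\varepsilon$. Put $\tau=T^{(\alpha-1)/2+\varepsilon}$, and let $\mathcal E$ be the event that

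$$|P_T(\lambda)|\le\tau,\qquad\sup_{|\zeta|\le r}|P_T|\le\tau\sqrt T,\qquad|P_T(0)|\ge\tfrac12 .$$

By Lemma 1 and Markov's inequality, $\Pr(\mathcal E)\to1$, uniformly over feasible policies.

Cut $J$ into $T$ equal closed intervals. Let $F$ be the union of those on which $|P_T|\le2\tau$; this set is a function of $O_T$. On $\mathcal E$, Cauchy's estimate gives $|P_T'|\le C_r\tau\sqrt T$ on $J$, so $\lambda\in F$ for large $T$. The two-constants theorem then gives

$$\tfrac12\le2\,T^{\alpha/2+\varepsilon-\omega_r(F)/2}.$$

Hence $\omega(F)<\alpha+4\varepsilon$ on $\mathcal E$ for large $T$.

Fix a finite cover of $J$ by closed subintervals of harmonic measure less than $\alpha$. Let $F'=F$ on $\mathcal E$, and otherwise let $F'$ be the first interval of this cover that contains $\lambda$. Then $F'$ is admissible for $\ell(\alpha+4\varepsilon)$. Since $\Pr(\mathcal E)\to1$ and the cover is fixed, $H(F'\mid O_T)\to0$. Therefore

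$$\ell(\alpha+4\varepsilon)\le I(\Theta;F')\le I(\Theta;O_T)+o(1).$$

Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### B.2 Proof for the upper bound in Theorem 5

The provider first draws an admissible set $F$ from (11). By (8), it suffices to treat a fixed $F$ with $\omega:=\omega(F)<\alpha$. We construct policies with distortion $o(T^\alpha)$ and divergence $o(1)$ from a common law, uniformly in $\lambda\in F$. Constants may now depend on $F$.

*A response that is small on $F$.* Let $c=\nu(F)$. For each $n$, choose $w_1,\dots,w_n\in F$ so that their empirical measures converge weakly to $\nu/c$. Let

$$b(\zeta)=\prod_{i=1}^n\frac{\zeta-w_i}{1-w_i\zeta}.$$

Continuity of $g(0,\cdot)$ on $F$ gives $|b(0)|=e^{-n\omega/c+o(n)}$. Joint lower semicontinuity of $g$ and compactness of $F$ give $\max_F|b|\le e^{-n/c+o(n)}$.

Fix $\beta>1$ with $\beta\omega<\alpha$, and take $n=\lceil\frac12c\beta\log T\rceil$. Define

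$$
\rho=\frac1{|b(0)|}=T^{\beta\omega/2+o(1)},\qquad
P(\zeta)=\Big(1-\frac{b'(0)}{b(0)}\zeta\Big)\frac{b(\zeta)}{b(0)},\qquad
\tau=n\rho\max_F|b| .
$$

Then $P(0)=1$ and $P'(0)=0$. Since $|b'(0)/b(0)|\le Cn$, we have $|P|\le Cn\rho$ on $\overline{\mathbb D}$ and $|P|\le C\tau$ on $F$. Moreover,

$$
\tau\le T^{-\beta(1-\omega)/2+o(1)},\qquad T\tau^2/\rho^2\le T^{1-\beta+o(1)}. \tag{B.1}
$$

Put $P_\lambda=P-P(\lambda)\zeta^2/\lambda^2$, which vanishes at $\lambda$.

*The policy.* Let $N$ and $N'$ be private sequences with independent standard normal entries at times $2,\dots,T+1$, and zeros elsewhere. With $\eta=1/\log T$, define

$$\Gamma=\eta N+\rho\,bN',\qquad\tilde Z=Z+\Gamma(\lambda)\zeta .$$

Thus $\tilde Z$ differs from $Z$ only at time $1$, and $\mathbb E\,\Gamma(\lambda)^2\le C(\eta^2+\tau^2)\to0$. The provider makes the input equal to

$$
W=P_\lambda\xi+\frac{P_\lambda-1}{\zeta}\tilde Z+\Gamma \tag{B.2}
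$$

through time $T+1$.

Because $P_\lambda-1$ has a double zero at the origin, (B.2) gives $W_1=\xi_1$. For the same reason, the prescribed value of $W_{t+1}-\xi_{t+1}$ is known to the provider at time $t$. Hence

$$Y_t=(W_{t+1}-\xi_{t+1}-aW_t)/k$$

is a causal policy that realizes (B.2).

*Distortion.* By (10) and (B.2),

$$(1-\Theta\zeta)X=P_\lambda(\zeta\xi+Z)+\zeta\big[(P_\lambda-1)\Gamma(\lambda)+\Gamma\big].$$

Both $P_\lambda$ and the bracket vanish at $\zeta=\lambda$, so the pole cancels. As in Appendix A.2, the coefficients can then be computed on the unit circle, where $|1-\Theta\zeta|\ge p_--1$. Parseval's identity bounds the second moments of $X_t$ and $W_t$, and hence of $Y_t$, by $Cn^2\rho^2=o(T^\alpha)$.

*Divergence.* Only $\xi_{1:T+1}$ and $Z_{1:T}$ matter, so set the later entries to zero. The part of (B.2) that involves $P(\lambda)$ is

$$V=-P(\lambda)\lambda^{-2}(\zeta^2\xi+\zeta\tilde Z)\in\zeta^2\mathcal H^2 .$$

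Decompose it orthogonally as $V=bV'+V''$, where $V'\in\zeta^2\mathcal H^2$ and $V''$ lies in the $n$-dimensional space $\zeta^2(\mathcal H^2\ominus b\mathcal H^2)$. Let $f$ and $f'$ be $V''/\eta$ and $V'/\rho$, truncated at time $T+1$. Through that time,

$$W=P\xi+\frac{P-1}{\zeta}\tilde Z+\eta(N+f)+\rho\,b(N'+f').$$

Hence $O_T$ is a function, not involving $\lambda$, of

$$\tilde E=(\xi,\ \tilde Z/s,\ N+f,\ N'+f').$$

The reference law is obtained by applying the same function to the standard Gaussian vector $E=(\xi,Z/s,N,N')$.

The map $E\mapsto\tilde E$ first shifts $Z_1$ by a linear function of $(N,N')$. It then shifts $(N,N')$ by a linear function of $(\xi,\tilde Z)$. Its determinant is therefore one, and

$$\mathrm{KL}\big(\operatorname{law}(\tilde E)\,\|\,\operatorname{law}(E)\big)=\tfrac12\big(\mathbb E\|\tilde E\|^2-\mathbb E\|E\|^2\big).$$

Write $(f,f')=f_0+\Gamma(\lambda)f_1$, where $f_0$ is linear in $(\xi,Z)$ and $f_1$ is deterministic. The part of $V$ driven by $(\xi,Z)$ has a covariance operator with norm at most $C\tau^2$ and trace at most $CT\tau^2$. By (B.1),

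$$\mathbb E\|f_0\|^2\le C\tau^2\Big(\frac n{\eta^2}+\frac T{\rho^2}\Big)\to0,\qquad\|f_1\|\le\frac{C\tau}{\eta}\to0 .$$

Since $(\xi,Z)$ is independent of $(N,N')$, expanding the squares and applying Cauchy–Schwarz gives

$$
\mathbb E\|\tilde E\|^2-\mathbb E\|E\|^2\le\big(s^{-2}+\|f_1\|^2\big)\mathbb E\,\Gamma(\lambda)^2+\mathbb E\|f_0\|^2+2\|f_1\|\big(\mathbb E\,\Gamma(\lambda)^2\big)^{1/2}.
$$

The right side tends to zero uniformly in $\lambda\in F$. Data processing and (8) give $I(\Theta;O_T)\le I(\Theta;F)+o(1)$. Taking the infimum in (11) completes the proof. ∎

### B.3 Proof for Corollary 6

By monotonicity in the budget, it suffices to consider $0<\alpha<1$. If $\alpha>\omega(J)$, the constant set $F=J$ gives $\ell(\alpha)=0$.

Now let $\alpha<\alpha'<\omega(J)$. Let $h$ be the distribution of the point where Brownian motion from $0$, killed at the unit circle, first reaches $J$. It has total mass $\omega(J)$, and $h(F)\le\omega(F)$ for every $F\in\mathcal F$.

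The hitting distribution of a segment is absolutely continuous with respect to length. By the assumption on the prior, $h$ is therefore absolutely continuous with respect to the law $\mu$ of $\lambda$. If $\omega(F)<\alpha'$, then $h(J\setminus F)>\omega(J)-\alpha'$. It follows that $\mu(F)\le1-c$ for some $c>0$ independent of $F$.

Every random set admissible for $\ell(\alpha')$ thus satisfies

$$I(\Theta;F)\ge\mathbb E[-\log\mu(F)]\ge-\log(1-c).$$

Hence $\ell(\alpha+)\ge\ell(\alpha')>0$, and Theorem 5 gives the claim. ∎
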